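\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}

\newcommand{\Exp}[1]{\mathrm{E}\left[#1\right]}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\SER}{\mathrm{SER}}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem*{lemmaA}{Lemma A}
\newtheorem*{lemmaB}{Lemma B}

\begin{document}

\title{Sign Error Control at Half the False Discovery Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When signs are inferred from independent two-sided tests, the sign error rate of the Benjamini--Hochberg procedure is at most half its nominal false discovery rate (FDR). Its level may therefore be doubled if only sign errors matter. We ask whether the same is true of every FDR procedure, and show that for normal errors it is. For a general symmetric family of distributions we determine exactly, at each level, the largest sign error rate that an FDR procedure can have. This gives a necessary and sufficient condition for doubling, and another for family-wise error control to extend to sign errors. Both conditions hold for log-concave errors. Both fail for additive errors having a $t$ distribution with $d$ degrees of freedom, where the worst-case sign error rate of Storey's procedure at level $q$ is of order $q^{d/(2d+1)}$.
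\end{abstract}

\section{Introduction}

Suppose that the results of $m$ experiments follow the normal means model
\begin{equation}
\bs Y\mid\bs\theta\sim N(\bs\theta,\bs I).
\label{eq:model}
\end{equation}
A common analysis passes the two-sided $p$-values for the hypotheses $H_i:\theta_i=0$ to a multiple testing procedure, and reports the sign of $Y_i$ for each rejected hypothesis. The procedure is usually designed to bound the false discovery rate (FDR; Benjamini and Hochberg, 1995). If exact zeros are implausible, the more relevant quantity is the sign error rate (SER), the expected fraction of reported signs that are opposite to the true ones. To keep the SER below a target $\alpha_S$, the loose control (LC) procedure of Yu and Hoff (2018) runs the Benjamini--Hochberg (BH) procedure at level $2\alpha_S$. The proof uses the linear form of the BH critical values. However, many FDR procedures are more powerful than BH, because they estimate the proportion of nulls or use side information. Can the level of \emph{every} FDR procedure be doubled? If this depends on the error distribution, for which distributions can it be done, and how large can the SER be for the others?

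Previous results mostly concern particular procedures. The factor of one half for BH is due to Benjamini and Yekutieli (2005), and BH at twice the level also appears in Guo and Romano (2015). Leung and Tran (2024) showed, under a monotone likelihood ratio, that Storey's procedure and a masking procedure bound the sum of the FDR and the SER by the nominal level. For family-wise error rates, Shaffer (1980) and Finner (1999) gave sufficient conditions for stepwise and closed tests to control sign errors, and Shaffer gave a counterexample with Cauchy errors. Two general ideas are closest to ours. Heller and Solari (2024) conditioned on the observed signs. Under a monotone likelihood ratio this turns type I error guarantees into sign error guarantees at the same level, but does not give the factor of one half. Xiang, Ignatiadis and McCullagh (2024), building on McCullagh and Polson (2018), introduced a latent indicator of ``activity'' for normal observations with a symmetric prior, and showed that the posterior probability of inactivity bounds the local false sign rate. We use their indicator in the normal case. To our knowledge, neither the doubling of an arbitrary procedure nor a necessary and sufficient condition on the error distribution has been obtained before.

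In Section 2 we show that under (\ref{eq:model}), any procedure that controls the FDR at level $q$ for independent $p$-values satisfies $\FDR+2\,\SER\le q$. This yields procedures that have the finite-sample SER guarantee of LC and infer more signs. Section 3 contains the main result, a formula for the largest SER of a level-$q$ procedure in a general symmetric family. A single constant of the family decides both whether levels can be doubled and whether family-wise error control extends to sign errors. In Section 4 we evaluate the formula for several families, and find the order of the worst-case SER of Storey's procedure under heavy tails. Section 5 is a discussion, and proofs are in the Appendix.

\section{Sign Error Control with Normal Errors}

\subsection{Error Rates and Procedures}

Let $p_i=2\Phi(-|Y_i|)$. A \emph{procedure} is a measurable rule that produces rejection indicators $R_1,\ldots,R_m$ from $\bs p=(p_1,\ldots,p_m)$ and, possibly, an independent random variable $U$ with a fixed distribution. It need not treat the experiments symmetrically, so it may use fixed covariates or an ordering. The numbers of rejections, type I errors and sign errors are
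\[
R=\sum_i R_i,\qquad V=\sum_i R_i\mathbf 1(\theta_i=0),\qquad E=\sum_i R_i\mathbf 1(\theta_iY_i<0).
\]
For fixed $\bs\theta$ we write $\FDR=\Exp{V/(R\vee1)}$ and $\SER=\Exp{E/(R\vee1)}$. Bounds that hold for each $\bs\theta$ also hold on average in a hierarchical model with $\theta_1,\ldots,\theta_m$ drawn from a distribution $G$.

FDR guarantees are normally stated without a model for the non-null $p$-values, and we follow this convention. A procedure has \emph{level $q$} if
\begin{equation}
\Exp{\frac{\sum_{i\in I}R_i}{R\vee1}}\le q
\label{eq:level}
\end{equation}
for every $I\subseteq\{1,\ldots,m\}$ and all independent $p$-values that are super-uniform on $I$, meaning that $\Pr(p_i\le u)\le u$ for $i\in I$ and all $u\in[0,1]$. It has \emph{level $q$ for uniform nulls} if (\ref{eq:level}) is required only when the $p$-values in $I$ are exactly uniform. The second class of procedures contains the first. \emph{Family-wise level $q$} is defined in the same way, with $\Pr(\sum_{i\in I}R_i>0)$ on the left of (\ref{eq:level}).

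\subsection{Doubled Level Procedures}

A procedure cannot tell a small nonzero mean from a mixture of a null and a non-null experiment, and (\ref{eq:level}) obliges it to guard against the second possibility. Specifically, the density of $|Y_i|$ is
\begin{equation}
e^{-\theta_i^2/2}\,2\phi(y)+e^{-\theta_i^2/2}\,2\phi(y)\{\cosh(\theta_iy)-1\},\qquad y>0,
\label{eq:mix}
\end{equation}
and the first term is a multiple of the null density. Let $L_i=1$ indicate a draw from this term. This is the event that Xiang et al.\ (2024) call inactivity. All sign errors can be placed among these latent nulls, each of which produces one at most half of the time.

\begin{lemma}
\label{lem:normal}
For every $\bs\theta$, a vector $\bs Y$ with distribution (\ref{eq:model}) can be constructed together with binary vectors $\bs L$ and $\bs\xi$ so that
\begin{enumerate}
\item given $\bs L$ the $p$-values are independent, and $p_i$ is uniform if $L_i=1$ and has a decreasing density if $L_i=0$;
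\item $\xi_1,\ldots,\xi_m$ are independent fair coin tosses, independent of $(\bs L,\bs p)$;
\item $L_i=1$ if $\theta_i=0$, and $\mathbf 1(\theta_iY_i<0)\le L_i\xi_i$ for all $i$.
\end{enumerate}
\end{lemma}

Applying (\ref{eq:level}) conditionally on $\bs L$ answers our first question.

\begin{proposition}
\label{prop:half}
Under (\ref{eq:model}), every procedure of level $q$ for uniform nulls satisfies
\[
\FDR+2\,\SER\le q\qquad\text{for all }\bs\theta\in\mathbb R^m.
\]
It is enough that (\ref{eq:level}) hold when the non-null $p$-values have decreasing densities. Conversely, every procedure has $\sup_{\bs\theta}\SER\ge\frac12\sup_{\bs\theta}\FDR$.
\end{proposition}

The lemma also identifies the least favorable parameters for the number of sign errors. Call a procedure \emph{monotone} if each $R_i$ is nonincreasing in every $p$-value. For such a procedure, let $V_I$ be the limiting number of rejections in $I$ when the $p$-values in $I$ are independent and uniform and the others decrease to zero.

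\begin{proposition}
\label{prop:lfc}
Under (\ref{eq:model}), for every monotone procedure and every $k\ge1$,
\[
\sup_{\bs\theta}\Pr(E\ge k)=\max_I\Pr\{\mathrm{binomial}(V_I,1/2)\ge k\}.
\]
\end{proposition}

For example, with $m=2$ the largest probability that Holm's procedure at level $2\alpha$ makes a sign error is $\alpha+\alpha^2/4$. Family-wise levels therefore cannot be doubled in general, in agreement with Shaffer (2002).

It matters that (\ref{eq:level}) covers non-null distributions outside the normal family. FDR control within the model alone says nothing about signs.

\begin{proposition}
\label{prop:only}
For any $q,\epsilon\in(0,1)$ there are an $m$ and a procedure such that, under (\ref{eq:model}), $\FDR\le q$ for all $\bs\theta$ while $\SER>1/2-\epsilon$ for some $\bs\theta$.
\end{proposition}

\subsection{Adaptive Loose Control Procedure}

Fix $\lambda\in(0,1)$. By \emph{Storey's procedure at level $q$} we mean the following:
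\begin{enumerate}
\item Compute $\hat\pi=(1+\#\{i:p_i>\lambda\})/\{m(1-\lambda)\}$.
\item Reject the $R$ smallest $p$-values, where $R$ is the largest $k$ with $p_{(k)}\le qk/(m\hat\pi)$, or zero if there is no such $k$.
\end{enumerate}
This procedure has level $q$ (Storey, Taylor and Siegmund, 2004; for this version, Blanchard and Roquain, 2009). By Proposition \ref{prop:half}, taking $q=2\alpha_S$ gives $\SER\le\alpha_S$ for every $m$ and $\bs\theta$. If the $\theta_i$'s are sampled independently from any $G$ other than the point mass at zero, then $\hat\pi$ converges to a limit below one, so with probability tending to one this procedure infers every sign that LC does. For $G=N(0,1)$ and $\lambda=1/2$ the limit is $0.733$, and the procedure acts like BH at level $2.73\alpha_S$. The corresponding levels are $2\alpha_S$ for LC and $1.36\alpha_S$ for the procedure of Leung and Tran (2024), whose guarantee also counts type I errors.

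The same doubling applies to the step-down procedure of Gavrilov, Benjamini and Sarkar (2009) and the covariate-based procedure of Lei and Fithian (2018). Applied to the uniform improvement of BH due to Solari and Goeman (2017), it gives a uniform improvement of LC.

\section{SER Maximization Subject to FDR Control}

We now let the $Y_i$'s be independent with densities $f_{\theta_i}$ from a \emph{symmetric family}. By this we mean that $f_\theta(y)$ is positive and jointly continuous, that $f_{-\theta}(y)=f_\theta(-y)$, and that
\[
f_\theta(-y)\le f_\theta(y)\qquad\text{for }\theta,y\ge0.
\]
The last condition says that the observed sign is at least as likely to be right as wrong. Examples are the noncentral $t$ family and the \emph{location families} $f_\theta(y)=f(y-\theta)$, where $f$ is always taken to be even, positive, continuous and nonincreasing on $[0,\infty)$.

The two-sided $p$-values are computed exactly under $f_0$. Define $y_p$ by $\Pr_0(|Y|>y_p)=p$, and for $\theta>0$ and $0<p<1$ let
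\[
h_\theta(p)=\frac{f_\theta(y_p)+f_\theta(-y_p)}{2f_0(y_p)},\qquad
w_\theta(p)=\frac{f_\theta(-y_p)}{2f_0(y_p)}.
\]
Here $h_\theta$ is the density of the $p$-value, and $w_\theta\le h_\theta/2$ is the part of it that comes with the wrong sign. For $0\le\mu\le1/2$ define
\begin{equation}
a_\theta(\mu)=\sup_{0<u\le1}\frac1u\int_0^u(w_\theta-\mu h_\theta)_+,\qquad
b_\theta=\inf_{0\le\lambda<1}\frac1{1-\lambda}\int_\lambda^1h_\theta,\qquad
C(\mu)=\sup_{\theta>0}\frac{a_\theta(\mu)}{b_\theta},
\label{eq:abc}
\end{equation}
with $0/0=0$ and $x/0=\infty$ for $x>0$. The number $b_\theta$ is the usual upper bound on the proportion of nulls compatible with $h_\theta$ (see Genovese and Wasserman, 2004).

Let $\Psi(q)$ be the supremum of the SER over all $m$, all procedures of level $q$ and all $\bs\theta\in\mathbb R^m$.

\begin{proposition}
\label{prop:main}
For every symmetric family and every $q\in(0,1)$,
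\begin{equation}
\Psi(q)=\min_{0\le\mu\le1/2}\{\mu+q\,C(\mu)\}.
\label{eq:psi}
\end{equation}
The same formula holds for procedures of level $q$ for uniform nulls, if (\ref{eq:abc}) is changed to $a_\theta(\mu)=\sup_p(w_\theta(p)-\mu h_\theta(p))_+$ and $b_\theta=\inf_ph_\theta(p)$.
\end{proposition}

The upper bound comes from choosing latent nulls that cover as many of the sign errors as possible. The lower bound shows that some procedure exploits whatever they fail to cover.

The constant $c=2C(0)$ is of particular interest. With the definitions in (\ref{eq:abc}),
\begin{equation}
c=\sup_{\theta,s,t>0}\ \frac{\Pr_\theta(Y<-t)}{\Pr_0(Y<-t)}\Bigg/\frac{\Pr_\theta(|Y|<s)}{\Pr_0(|Y|<s)}.
\label{eq:c}
\end{equation}
We always have $c\ge1$. Equality means that a nonzero parameter depletes the wrong tail at least as fast as it depletes the center of the distribution.

\begin{proposition}
\label{prop:c}
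For every symmetric family the following hold.
\begin{enumerate}
\item Every level-$q$ procedure has $\FDR+(2/c)\,\SER\le q$, and $\sup_{0<q<1}\Psi(q)/q=c/2$.
\item If $c=1$ then $\Psi(q)=q/2$ for all $q\in(0,1)$. If $c>1$ then $\Psi(q)>q/2$ for all $q\in(0,1)$.
\item The smallest $K$ such that $\FDR+\SER\le Kq$, for all $m,q,\bs\theta$ and all level-$q$ procedures, is $\max(1,c/2)$. This is also the smallest $K$ such that $\Pr(V+E>0)\le Kq$ for all procedures of family-wise level $q$.
\end{enumerate}
These statements also hold for uniform nulls, with the corresponding value of $c=2C(0)$.
\end{proposition}

Thus FDR levels can always be doubled if and only if $c=1$. Signs can always be reported at no cost, under either the FDR or the family-wise criterion, if and only if $c\le2$. When $c>1$, the ratio $c/2$ in the first part is approached by procedures that are nonrandomized, monotone and symmetric in the experiments.

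\section{Error Distribution Studies}

We first evaluate the criteria of Section 3 for some specific families.

\begin{proposition}
\label{prop:ex}
In parts 2--5, let the family be a location family with error density $f$.
\begin{enumerate}
\item If $f_\theta(y)/f_0(y)$ is nondecreasing on $y<0$ for each $\theta>0$, then $c=1$.
\item If $f(y)=\frac12\{(1-\epsilon)e^{-|y|}+\epsilon\sigma^{-1}e^{-|y|/\sigma}\}$ with $\sigma>1$ and $0<\epsilon<1$, then $c=1+\sigma(1-\epsilon)/\epsilon$.
\item If the errors are $(1-\epsilon)N(0,1)+\epsilon N(0,\sigma^2)$ with $\sigma^2>3$, then $c\to\infty$ as $\epsilon\downarrow0$.
\item If $f(y+\theta)/f(y)\to1$ as $y\to\infty$ for each $\theta$, then $\Psi(q)=1/2$ for all $q\in(0,1)$.
\item Every procedure of level $q\in(0,1)$ for uniform nulls has $\SER\le q/2$ if and only if
\[
f(x+y)\le\frac{f(x)f(y)}{f(0)}\le\frac{f(x+y)+f(x-y)}2\qquad\text{for all }x,y\ge0.
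\]
For $f(y)\propto\exp(-|y|^\gamma)$ this holds if and only if $1\le\gamma\le2$.
\end{enumerate}
\end{proposition}

Part 1 covers the symmetric families with a monotone likelihood ratio, including log-concave location families and noncentral $t$ statistics. Part 2 shows that every finite $c>1$ occurs. By part 3, an arbitrarily small contamination of the normal distribution can invalidate doubling, even though the $p$-values account for the contamination exactly. By part 4, if the additive errors have a $t$ distribution, then an FDR procedure of any level may report signs that are hardly better than coin tosses.

This failure is not confined to procedures built for the purpose. The BH procedure has $\SER\le q/2$ for all of these location families (Benjamini and Yekutieli, 2005), but its best-known adaptive version does not.

\begin{proposition}
\label{prop:storey}
Let $Y_i=\theta_i+Z_i$, where the $Z_i$'s are independent and have the $t$ distribution with $d>0$ degrees of freedom. There are positive constants $k_1,k_2,q_0$, depending only on $d$ and $\lambda$, such that Storey's procedure at any level $q<q_0$ satisfies
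\[
k_1\,q^{d/(2d+1)}\le\sup_{m,\bs\theta}\SER\le k_2\,q^{d/(2d+1)}.
\]
\end{proposition}

The exponent is below $1/2$ for every $d$. Moderate effects remove observations from the center, which lowers $\hat\pi$, while the most extreme observations are still due to noise and have nearly random signs. For a numerical example, take Cauchy errors, $\lambda=1/2$, $q=0.05$ and all $\theta_i=2$. The proof shows that the SER exceeds $0.084$ for all large $m$, whereas halving would give $0.025$.

\section{Discussion}

For normal errors, the factor of two in the LC procedure is available to every FDR procedure based on independent two-sided $p$-values. For other error distributions its availability is decided by (\ref{eq:c}), and (\ref{eq:psi}) gives the exact worst case when it is not available.

Yu and Hoff (2018) also consider tests that put a fraction $s$ of their level in the left tail. For fixed $s$, suppose that a level-$q$ procedure is applied to the $p$-values $\min\{\Phi(Y_i)/s,\Phi(-Y_i)/(1-s)\}$ and reports the side of each rejection. For $\theta>0$, let $\ell_-(p)\le\ell_+(p)$ be the likelihood ratios at the two ends of the level-$p$ acceptance region. The $p$-value has density $s\ell_-+(1-s)\ell_+$, of which $s\ell_-$ is on the wrong side. The increasing function $\ell_-$ can serve as the latent null component, and the case $\theta<0$ is similar. Our argument then gives $\SER\le\max(s,1-s)\,q$.

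We have not treated their marginal sign error rate, which is $\Exp{E}/\Exp{R}$ under the hierarchical model. For a fixed $m$ and any procedure that rejects with positive probability, this ratio tends to $1/2$ as $G$ concentrates near zero. No smaller bound can hold for all $G$, including the one stated in Proposition 2.3 of their arXiv version.

Our results assume independence. In addition, the lower bound for family-wise error rates uses a randomized procedure. We do not know the exact condition under which all nonrandomized monotone procedures of family-wise level $q$ control sign errors.

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:normal}]
We construct the coordinates independently. Let $L_i=1$ with probability $e^{-\theta_i^2/2}$. Draw $|Y_i|$ from the normalized first term of (\ref{eq:mix}) if $L_i=1$, and from the normalized second term otherwise. In the first case $p_i$ is uniform. In the second its density is proportional to $\cosh(\theta_i\Phi^{-1}(1-p/2))-1$, which is decreasing in $p$. Draw $\xi_i$ independently.

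If $\theta_i=0$, give $Y_i$ a random sign. Otherwise, give $Y_i$ the sign of $\theta_i$, except that when $L_i\xi_i=1$ the sign is reversed with probability $e^{-|\theta_i||Y_i|}$. The density of $|Y_i|$ at $y$, jointly with a wrong sign, is then
\[
e^{-\theta_i^2/2}\cdot2\phi(y)\cdot\tfrac12e^{-|\theta_i|y}=\phi(y+|\theta_i|).
\]
Since (\ref{eq:mix}) equals $\phi(y+|\theta_i|)+\phi(y-|\theta_i|)$, we have $Y_i\sim N(\theta_i,1)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:half}]
By Lemma \ref{lem:normal},
\[
V+2E\le\sum_{i:\theta_i=0}R_iL_i+\sum_{i:\theta_i\ne0}2\xi_iR_iL_i.
\]
The coins are independent of $(\bs L,\bs p,U)$, so $\FDR+2\,\SER\le\Exp{\sum_iR_iL_i/(R\vee1)}$. Conditionally on $\bs L$, inequality (\ref{eq:level}) with $I=\{i:L_i=1\}$ bounds this by $q$.

For the converse, fix $\bs\theta$ with zero set $I$ and replace its zeros by $\delta>0$. Then $E\ge\sum_{i\in I}R_i\mathbf 1(Y_i<0)$. As $\delta\downarrow0$ the law of $\bs Y$ converges in total variation to its law under $\bs\theta$, where the signs in $I$ are fair coins independent of $\bs p$. The lower limit of the SER is thus at least half the FDR at $\bs\theta$.
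\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lfc}]
Let $R_i^I$ be the limit of $R_i$ as the $p$-values outside $I$ decrease to zero. It exists by monotonicity, and $R_i\le R_i^I$. Condition on $\bs L$ and put $I=\{i:L_i=1\}$. Then $E\le\sum_{i\in I}R_i^I\xi_i$, which has the $\mathrm{binomial}(V_I,1/2)$ distribution. This proves the upper bound.

For any $I$, take $\theta_i=\delta$ on $I$ and $\theta_i=T$ elsewhere, so that $E\ge\sum_{i\in I}R_i\mathbf 1(Y_i<0)$. Letting $\delta\downarrow0$ and then $T\to\infty$, the last sum converges in distribution to $\mathrm{binomial}(V_I,1/2)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:only}]
Choose $\delta>0$ with $\Phi(-\delta)>1/2-\epsilon$, let $\omega=\pi/\delta$, and define
\[
D=\frac1{2m}\sum_i\{1+e^{\omega^2/2}\cos(\omega Y_i)\}.
\]
This is a function of $\bs p$. Its variance is at most $e^{\omega^2}/(4m)$. Its mean is $\sum_i\{1+\cos(\omega\theta_i)\}/(2m)$, which is at least the fraction of zeros in $\bs\theta$. Reject everything if $D\le q/2$, and nothing otherwise.

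If the fraction of zeros is at most $q$, then $\FDR\le q$. If not, Chebyshev's inequality gives $\FDR\le e^{\omega^2}/(mq^2)$, which is at most $q$ for large $m$. When all $\theta_i=\delta$, the mean of $D$ is zero and $\SER\to\Phi(-\delta)$.
\end{proof}

Propositions \ref{prop:main} and \ref{prop:c} rest on the next two lemmas. We treat the two classes of procedures together, and call a distribution \emph{null} if it is super-uniform or uniform, according to the class considered. In both cases $b_\theta\le1$ and $a_\theta(\mu)\ge\Pr_\theta(Y<0)-\mu$. Letting $\theta\downarrow0$ and using Scheff\'e's lemma gives
\begin{equation}
C(\mu)\ge1/2-\mu.
\label{eq:Clow}
\end{equation}

\begin{lemmaA}
For each $\theta>0$ let $0\le g_\theta\le h_\theta$. Suppose that $\int_0^ug_\theta\le b_\theta u$ for all $u\in[0,1]$ or, in the case of uniform nulls, that $g_\theta\le b_\theta$. Then for each $\bs\theta$ there are binary labels $L_i$, independent of $U$, with the following properties. Given $\bs L$ the $p$-values are independent, and those with $L_i=1$ have null distributions. If $\theta_i=0$ then $L_i=1$. If $|\theta_i|=\theta>0$ then
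\[
\Pr(L_i=1\mid\bs p)\ge\frac{g_\theta(p_i)}{h_\theta(p_i)},\qquad
\Pr(L_i=1\mid\bs Y)\ge\min\Big\{1,\frac{g_\theta(p_i)}{w_\theta(p_i)}\Big\}\ \text{ on }\{\theta_iY_i<0\}.
\]
\end{lemmaA}

\begin{proof}
Fix $\theta>0$ and drop the subscript. We first find a function $n$ with $g\le n\le h$ that is $b$ times a null density. For uniform nulls take $n=b$. For super-uniform nulls, note that $\int_0^1g\le b\le\int_0^1h$. By continuity there is a $u^*\in[0,1]$ such that
\[
n=g\mathbf 1_{(0,u^*]}+h\mathbf 1_{(u^*,1)}
\]
has integral $b$. If $u\le u^*$ then $\int_0^un\le bu$ by assumption. If $u>u^*$ then $\int_0^un=b-\int_u^1h\le bu$ by the definition of $b$. So $n$ has the required form.

Given $\bs Y$, draw the labels independently. For $|\theta_i|=\theta$, let $L_i=1$ with probability $\min(1,n/w)$ if the sign of $Y_i$ is wrong, and with probability $(n-w)_+/(h-w)$ if it is right, all functions being evaluated at $p_i$. The density of $p_i$ jointly with $L_i=1$ is $\min(w,n)+(n-w)_+=n$. Since the pairs $(Y_i,L_i)$ are independent, all of the claims follow.
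\end{proof}

For Borel sets $A\subseteq(0,1)$ write $H_\theta(A)=\int_Ah_\theta$ and $W_\theta(A)=\int_Aw_\theta$. We extend the definition of level, and hence of $\Psi$, to all $q>0$.

\begin{lemmaB}
Let $\theta>0$, and let $A,B\subseteq(0,1)$ have positive Lebesgue measure. Suppose that every null distribution gives $A$ probability at most $u$, and gives $B$ probability at least $v>0$. Put $\beta=H_\theta(B)/v$.
\begin{enumerate}
\item If $q>\beta u/H_\theta(A)$, then $\Psi(q)\ge W_\theta(A)/H_\theta(A)$.
\item If $q>\beta u$, there are procedures of family-wise level $q$ for which $\Pr(E>0)\to W_\theta(A)$ as $m\to\infty$ with all $\theta_i=\theta$.
\end{enumerate}
\end{lemmaB}

\begin{proof}
Let $N_A$ and $N_B$ count the $p$-values in $A$ and $B$, and let $0<\delta<H_\theta(A)$. For the first part, reject all $p$-values in $A$ if
\[
N_A\ge m\{H_\theta(A)-\delta\}\quad\text{and}\quad N_B\le m\{H_\theta(B)+\delta\},
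\]
and otherwise reject nothing. Consider any independent $p$-values and a set $I$ of $m_0$ nulls among them. By Hoeffding's inequality, outside an event of probability $2e^{-2m\delta^2}$ there are at most $m_0u+m\delta$ nulls in $A$ and at least $m_0v-m\delta$ nulls in $B$. If in addition a rejection is made, then $m_0v\le m\{H_\theta(B)+2\delta\}$. The left side of (\ref{eq:level}) is therefore at most
\[
\frac{u(\beta+2\delta/v)+\delta}{H_\theta(A)-\delta}+2e^{-2m\delta^2},
\]
which is below $q$ for small $\delta$ and large $m$. When all $\theta_i=\theta$, the law of large numbers gives $\SER\to W_\theta(A)/H_\theta(A)$.

For the second part, draw an index $J$ uniformly at random. Reject hypothesis $J$ if $p_J\in A$ and $N_B\le m\{H_\theta(B)+\delta\}$, and reject no other. If $m_0v\le m\{H_\theta(B)+2\delta\}$, a null is rejected with probability at most $um_0/m\le u(\beta+2\delta/v)$. Otherwise the condition on $N_B$ has probability at most $e^{-2m\delta^2}$. So the family-wise level is $q$ for small $\delta$ and large $m$. When all $\theta_i=\theta$, the condition on $N_B$ holds with probability tending to one, and $\Pr(E>0)\to W_\theta(A)$.
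\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
Conditioning on $(\bs p,U)$ gives
\begin{equation}
\SER=\Exp{\sum_{i:\theta_i\ne0}\frac{R_i}{R\vee1}\,\frac{w_{|\theta_i|}(p_i)}{h_{|\theta_i|}(p_i)}}.
\label{eq:ser}
\end{equation}
In particular $\SER\le1/2$, which is the upper bound for $\mu=1/2$. Let $\mu<1/2$ with $C(\mu)<\infty$, and put $g_\theta=(w_\theta-\mu h_\theta)_+/C(\mu)$. We have $g_\theta\le h_\theta$ by (\ref{eq:Clow}) and $w_\theta\le h_\theta/2$. The other hypothesis of Lemma A holds because $a_\theta(\mu)\le C(\mu)b_\theta$. Applying (\ref{eq:level}) conditionally on the labels from that lemma,
\[
\FDR+\Exp{\sum_{i:\theta_i\ne0}\frac{R_i}{R\vee1}\,\frac{g_{|\theta_i|}(p_i)}{h_{|\theta_i|}(p_i)}}\le\Exp{\frac{\sum_iR_iL_i}{R\vee1}}\le q.
\]
Since $w_\theta\le\mu h_\theta+C(\mu)g_\theta$, it follows from (\ref{eq:ser}) that
\begin{equation}
\SER\le\mu+C(\mu)(q-\FDR).
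\label{eq:upper}
\end{equation}
Hence $\Psi(q)\le\mu+qC(\mu)$ for every $\mu\in[0,1/2]$.

For the reverse inequality, note that $\Psi$ is nondecreasing on $(0,\infty)$ with values in $[0,1/2]$. It is also concave. Indeed, given two procedures and their parameter vectors, we can concatenate the vectors and choose at random which procedure to run on its own block. This averages both the levels and the SERs. So $\Psi$ has a supporting line at $q$, say
\[
\Psi(x)\le\mu+zx\ \text{ for all }x>0,\qquad\Psi(q)=\mu+zq,
\]
and necessarily $z\ge0$ and $0\le\mu\le1/2$. In the first part of Lemma B, let the level decrease to $\beta u/H_\theta(A)$. This gives
\begin{equation}
\frac1u\int_A(w_\theta-\mu h_\theta)\le z\,\frac{H_\theta(B)}v
\label{eq:dual}
\end{equation}
for all $\theta,A,B,u,v$ as in that lemma.

For super-uniform nulls, take $A=(0,u)\cap\{w_\theta>\mu h_\theta\}$, $B=(\lambda,1)$ and $v=1-\lambda$, counting a $p$-value equal to one as lying in $B$. If this $A$ has measure zero, (\ref{eq:dual}) is trivial. For uniform nulls, take $A$ and $B$ to be intervals of lengths $u$ and $v$ shrinking to arbitrary points. In both cases (\ref{eq:dual}) yields $a_\theta(\mu)\le zb_\theta$ for all $\theta>0$. Thus $C(\mu)\le z$, and $\Psi(q)\ge\mu+qC(\mu)$.
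\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:c}]
The inequality in part 1 is (\ref{eq:upper}) with $\mu=0$, and is trivial if $c=\infty$. A single level-$q$ test with $\theta\downarrow0$ shows that $\Psi(q)\ge q/2$ on $(0,1]$. Suppose that $\Psi(q)\le zq$ on $(0,1)$. Then $z\ge1/2$, so this inequality holds for all $q>0$. The argument leading to (\ref{eq:dual}) applies to the line $zq$ and gives $C(0)\le z$. This proves part 1. Only $\mu=0$ was used, so for super-uniform nulls $A$ is a lower interval and $B$ is an upper interval. The procedure in the first part of Lemma B is then nonrandomized, monotone and symmetric.

If $c=1$, part 1 gives $\Psi(q)=q/2$. The function $\Psi(q)-q/2$ is concave and nonnegative on $(0,1)$, so if it vanishes at one point then it vanishes everywhere, and $c=1$ by part 1. This proves part 2.

For part 3, let $K=\max(1,c/2)$. No constant below one is possible for either criterion, as a single true null shows. The claim about $\FDR+\SER$ now follows from part 1.

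For the family-wise claim, suppose first that $K<\infty$ and apply Lemma A with $g_\theta=w_\theta/K$. Given $(\bs Y,U)$, on the event $V+E>0$ some rejected hypothesis has label one with probability at least $1/K$. Therefore
\[
\Pr(V+E>0)/K\le\Pr\Big(\sum_iR_iL_i>0\Big)\le q.
\]
Conversely, by the second part of Lemma B, any valid constant is at least $W_\theta(A)v/\{uH_\theta(B)\}$. The supremum of this ratio over $\theta$ and the sets used above is $C(0)=c/2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ex}]
In part 1, $w_\theta$ is nondecreasing, so for all $u$ and $\lambda$,
\[
\frac2u\int_0^uw_\theta\le2\int_0^1w_\theta\le\frac2{1-\lambda}\int_\lambda^1w_\theta\le\frac1{1-\lambda}\int_\lambda^1h_\theta.
\]
Hence $c\le1$, and $c\ge1$ by (\ref{eq:Clow}).

For a location family, both $2w_\theta(p)$ and $h_\theta(p)$ tend to $f(\theta)/f(0)$ as $p\to1$. In particular $b_\theta\le f(\theta)/f(0)$. Also $2a_\theta(0)=\sup_{t\ge0}\bar F(t+\theta)/\bar F(t)$, where $\bar F$ is the upper tail probability of $f$.

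In part 2, $\bar F(t+\theta)/\bar F(t)$ is a weighted average of $e^{-\theta}$ and $e^{-\theta/\sigma}$ that tends to the latter as $t\to\infty$. So $2a_\theta(0)=e^{-\theta/\sigma}$. Since $f$ is log-convex on $[0,\infty)$, we have $h_\theta\ge2w_\theta\ge f(\theta)/f(0)$, and so $b_\theta=f(\theta)/f(0)$. The ratio $e^{-\theta/\sigma}f(0)/f(\theta)$ increases to $1+\sigma(1-\epsilon)/\epsilon$ as $\theta\to\infty$.

In part 3, define $t$ by $\epsilon=\exp\{-t^2(1-\sigma^{-2})/2\}$ and take $\theta=t$. As $\epsilon\downarrow0$, both $f(t)$ and $\bar F(t)$ equal $\exp\{-t^2/2+o(t^2)\}$, while
\[
\bar F(2t)\ge\epsilon\Phi(-2t/\sigma)=\exp\{-t^2(1+3\sigma^{-2})/2+o(t^2)\}.
\]
Hence $c\ge f(0)\bar F(2t)/\{f(t)\bar F(t)\}\ge\exp\{t^2(1-3\sigma^{-2})/2+o(t^2)\}\to\infty$.

In part 4, $w_\theta(p)\to1/2$ and $h_\theta(p)\to1$ as $p\to0$, so $a_\theta(\mu)\ge1/2-\mu$ for every $\theta$. Since $b_\theta\to0$ as $\theta\to\infty$, we have $C(\mu)=\infty$ for $\mu<1/2$. As $C(1/2)=0$, formula (\ref{eq:psi}) gives $\Psi(q)=1/2$.

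In part 5, by Proposition \ref{prop:c} the bound holds if and only if $\sup2w_\theta\le\inf h_\theta$ for every $\theta>0$. Because of the common limit as $p\to1$, this is equivalent to $2w_\theta\le f(\theta)/f(0)\le h_\theta$, which is the stated condition. For $f(y)\propto\exp(-|y|^\gamma)$, the left inequality holds exactly when $\gamma\ge1$. For $\gamma\le2$ the right inequality follows from the convexity of the exponential function and
\[
\tfrac12(|x+y|^\gamma+|x-y|^\gamma)\le(x^2+y^2)^{\gamma/2}\le x^\gamma+y^\gamma.
\]
Conversely, letting $x=y\downarrow0$ in the right inequality gives $2^{\gamma-1}\le2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:storey}]
The constants implied by $\lesssim$ and $\asymp$ depend only on $d$ and $\lambda$. We have $\bar F(y)\asymp(1+y)^{-d}$ for $y\ge0$, and
\[
\pi_\theta:=\frac{\Pr_\theta(p>\lambda)}{1-\lambda}\asymp(1+|\theta|)^{-d-1}.
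\]
Let $\hat\pi_i\le\hat\pi$ be the value of $\hat\pi$ when $p_i$ is replaced by zero.

We begin with the lower bound. Let all $\theta_i=T\ge1$ and put $M=\sup_uH_T((0,u))/u$. We claim that
\begin{equation}
qM<\pi_T\quad\text{implies}\quad\liminf_{m\to\infty}\SER\ge\frac q{2\pi_T}.
\label{eq:claim}
\end{equation}
Let $R'\ge1$ be the number of rejections when $p_1$ is replaced by zero, and let $\tau=qR'/(m\hat\pi_1)$. If $p_1\le\tau\wedge\lambda$, then the first hypothesis is rejected and $R=R'$. By symmetry and independence,
\[
\SER\ge m\,\Exp{\frac{W_T((0,\tau\wedge\lambda))}{R'}}=\Exp{\frac q{\hat\pi_1}\,\frac{W_T((0,\tau\wedge\lambda))}\tau}.
\]
We have $\hat\pi_1\to\pi_T$ in probability, and the Glivenko--Cantelli theorem gives $R'/m\le M\tau+o_P(1)$. If $qM<\pi_T$, it follows that $\tau\to0$ in probability. Since $w_T(p)\to1/2$ as $p\to0$, Fatou's lemma proves (\ref{eq:claim}).

Considering $t\le2T$ and $t>2T$ separately shows that $M\le\sup_{t\ge0}\bar F(t-T)/\bar F(t)\lesssim T^d$. Thus $qM/\pi_T\lesssim qT^{2d+1}$. Take $T$ to be a sufficiently small constant times $q^{-1/(2d+1)}$, so that $T\ge1$ for small $q$. Then (\ref{eq:claim}) applies, and $q/\pi_T\asymp q^{d/(2d+1)}$.

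In the Cauchy example of Section 4, $\pi_2=(2/\pi)\arctan(1/2)=0.2951\ldots$. The largest value of $f(y-2)/f(y)$ is $3+2\sqrt2$, so $M\le\sup h_2\le2+\sqrt2$. Hence (\ref{eq:claim}) applies with $q=0.05$ and gives the value stated there.

For the upper bound, fix $\kappa\ge0$, condition on all $p$-values except $p_i$, and let $\rho=q/\{m(\hat\pi_i\vee\kappa)\}$. On the event $\hat\pi\ge\kappa$, rejection of hypothesis $i$ requires $p_i\le\rho R(p_i)$, where $R(\cdot)$ is nonincreasing. As in Blanchard and Roquain (2009), the set of $p\in(0,1)$ with $p\le\rho R(p)$ is an interval with endpoints $0$ and $p^*$, in whose interior $R(p)\ge p^*/\rho$. The integral of $1/R(p)$ over it is therefore at most $\rho$. Since $w_\theta\le1/2$ in a location family,
\begin{equation}
\Exp{\frac E{R\vee1}\mathbf 1(\hat\pi\ge\kappa)}\le\frac q{2m}\sum_i\Exp{\frac1{\hat\pi_i\vee\kappa}}.
\label{eq:loo}
\end{equation}
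Let $N=\#\{i:p_i>\lambda\}$ and $\bar\pi=\sum_i\pi_{\theta_i}/m$. By independence,
\[
\Exp{\frac1{1+N}}=\int_0^1\Exp{x^N}dx\le\int_0^1e^{-(1-x)\mathrm E[N]}dx\le\frac1{\mathrm E[N]}.
\]
Also $\hat\pi_i\ge\hat\pi/2$ and $\hat\pi_i\ge1/m$. So (\ref{eq:loo}) with $\kappa=0$ gives
\begin{equation}
\SER\le q\min(1/\bar\pi,\,m).
\label{eq:crude}
\end{equation}

Now let $T=kq^{-1/(2d+1)}$ and $\kappa=T^{-d-1}$, with the constant $k\ge1$ so large that $2\bar F(T)\le q/(8\kappa)$. Both $q/\kappa$ and $T^{-d}$ are of order $q^{d/(2d+1)}$. The bound therefore follows from (\ref{eq:crude}) unless
\begin{equation}
m>1/\kappa\quad\text{and}\quad\frac1m\sum_i(1+|\theta_i|)^{-d-1}\le\tfrac12(2T)^{-d-1}.
\label{eq:case}
\end{equation}
Under (\ref{eq:case}), at least $m/2$ of the $|\theta_i|$'s are at least $T$, and for each of these $\Pr(|Y_i|\ge T)\ge1/2$. By Hoeffding's inequality, outside an event of probability $e^{-m/32}\le32\kappa$, at least $m/8$ of the $p$-values are at most $2\bar F(T)$. If also $\hat\pi<\kappa$, then $R\ge m/8$ by the choice of $k$. Using (\ref{eq:loo}) for the event $\hat\pi\ge\kappa$, we obtain
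\[
\SER\le\frac q{2\kappa}+32\kappa+\frac8m\sum_i\bar F(|\theta_i|).
\]
By Jensen's inequality and (\ref{eq:case}), the last term is $\lesssim T^{-d}$. Since $\kappa\le T^{-d}$, all three terms are $\lesssim q^{d/(2d+1)}$.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Benjamini, Y. and Y. Hochberg (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. R. Stat. Soc. B} 57, 289--300.
\item Benjamini, Y. and D. Yekutieli (2005). False discovery rate-adjusted multiple confidence intervals for selected parameters. \emph{J. Amer. Statist. Assoc.} 100, 71--81.
\item Blanchard, G. and E. Roquain (2009). Adaptive false discovery rate control under independence and dependence. \emph{J. Mach. Learn. Res.} 10, 2837--2871.
\item Finner, H. (1999). Stepwise multiple test procedures and control of directional errors. \emph{Ann. Statist.} 27, 274--289.
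\item Gavrilov, Y., Y. Benjamini and S. K. Sarkar (2009). An adaptive step-down procedure with proven FDR control under independence. \emph{Ann. Statist.} 37, 619--629.
\item Genovese, C. and L. Wasserman (2004). A stochastic process approach to false discovery control. \emph{Ann. Statist.} 32, 1035--1061.
\item Guo, W. and J. P. Romano (2015). On stepwise control of directional errors under independence and some dependence. \emph{J. Statist. Plann. Inference} 163, 21--33.
\item Heller, R. and A. Solari (2024). Simultaneous directional inference. \emph{J. R. Stat. Soc. B} 86, 650--670.
\item Lei, L. and W. Fithian (2018). AdaPT: an interactive procedure for multiple testing with side information. \emph{J. R. Stat. Soc. B} 80, 649--679.
\item Leung, D. and N. Tran (2024). Adaptive procedures for directional false discovery rate control. \emph{Electron. J. Stat.} 18. arXiv:2201.05828.
\item McCullagh, P. and N. G. Polson (2018). Statistical sparsity. \emph{Biometrika} 105, 797--814.
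\item Shaffer, J. P. (1980). Control of directional errors with stagewise multiple test procedures. \emph{Ann. Statist.} 8, 1342--1347.
\item Shaffer, J. P. (2002). Multiplicity, directional (Type III) errors, and the null hypothesis. \emph{Psychol. Methods} 7, 356--369.
\item Solari, A. and J. J. Goeman (2017). Minimally adaptive BH: a tiny but uniform improvement of the procedure of Benjamini and Hochberg. \emph{Biom. J.} 59, 776--780.
\item Storey, J. D., J. E. Taylor and D. Siegmund (2004). Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach. \emph{J. R. Stat. Soc. B} 66, 187--205.
\item Xiang, D., N. Ignatiadis and P. McCullagh (2024). Interpretation of local false discovery rates under the zero assumption. arXiv preprint.
\item Yu, C. and P. D. Hoff (2018). Adaptive sign error control. arXiv:1801.00152.
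\end{list}

\end{document}
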